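\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\wtild}{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\prox}{prox}

\title{Sharp Approximation Guarantees and Redundancy Requirements\\
for Encoded Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In encoded optimization, a server solves a least-squares problem by summing the gradients of whichever workers answer first. Karakus, Sun, Diggavi and Yin proved linear convergence to an approximate solution under arbitrary stragglers, provided that the distortion $\epsilon$ of the code is below $1/Q$, where $Q$ is the condition number. We remove this restriction and determine the true approximation ratio. For every $\epsilon<1$, the worst-case ratio of encoded gradient descent is $Q^{\chi}$, with
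$\chi=(1-\sqrt{1-\epsilon^2})/(1+\sqrt{1-\epsilon^2})$, up to factors that depend only on $\epsilon$ and equal $1+O(\epsilon^2)$ for small $\epsilon$. A better code cannot remove this polynomial growth: in a large network with a constant fraction of stragglers, every code of redundancy $\beta$ and distortion at most $1/2$ has ratio $Q^{\Omega(1/\beta)}$. Redundancy $\Theta(\log Q)$ is therefore necessary and sufficient for a constant ratio, where the earlier analysis asks for order $Q^2$. Averaging the iterates lowers the ratio to $1/(1-\epsilon^2)$, which no server-side algorithm can improve. Both upper bounds allow convex constraints and nonnegative convex regularizers.
\end{abstract}

\section{Introduction}\label{sec:intro}
A synchronous distributed method runs at the pace of its slowest worker. Karakus, Sun, Diggavi and Yin \cite{KSDY17} proposed to encode the data redundantly and then ignore the slow workers, with no decoding step. Their target is the problem
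\begin{align}\label{eq:prob}
\min_{w\in\R^p} f(w):=\tfrac12\|Xw-y\|^2,\qquad \mu I\preceq X^\top X\preceq MI,
\end{align}
with $X\in\R^{n\times p}$, $\mu>0$ and $Q:=M/\mu$. The rows of $(SX,Sy)$, where $S\in\R^{\beta n\times n}$, are divided among $m$ workers, and each iteration uses only $k=\eta m$ of them. The assumption is that the rows of $S$ held by any $k$ workers form an isometry up to distortion $\epsilon$.

Let $\kappa=\frac{1+\epsilon}{1-\epsilon}$ and $f^*=\min f$. The main theorem of \cite{KSDY17} states that, for every sequence of stragglers, gradient descent satisfies
\begin{align}\label{eq:old}
f(w_t)\le(\kappa\gamma_1)^tf(w_0)+\frac{\kappa^2(\kappa-\gamma_1)}{1-\kappa\gamma_1}\,f^*,
\end{align}
where $\gamma_1\ge1-1/Q$ depends on the step size and $\kappa\gamma_1<1$ is required. This forces $\epsilon<1/Q$, and the coefficient of $f^*$ is then at least $1+2\epsilon Q$. A Gaussian code has $\epsilon$ of order $(\beta\eta)^{-1/2}$, so \eqref{eq:old} applies to it only when the redundancy is of order $Q^2$ or more. It leaves open what happens at moderate redundancy, and whether the accuracy must depend on $Q$ at all.

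We answer both questions. Call $\limsup_t f(w_t)/f^*$ the \emph{approximation ratio}, and put
\begin{align}\label{eq:chi}
b:=\sqrt{1-\epsilon^2},\qquad
\chi:=\frac{1-b}{1+b}=\frac{\epsilon^2}{(1+b)^2}=\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^2 .
\end{align}
The paper makes four contributions.
(i) For every $\epsilon<1$ and every $Q$, encoded gradient descent converges linearly to a ratio of order $Q^\chi$, and this order is attained (Theorems~\ref{th:gd} and~\ref{th:tight}).
(ii) Gaussian codes give the exponent $1/(\beta\eta)$. In a large network, no code with $\epsilon\le1/2$ has an exponent below a constant times $(1-\eta)/(\beta\eta)$ (Proposition~\ref{prop:gauss} and Theorem~\ref{th:code}).
(iii) An average of the same iterates has ratio $1/(1-\epsilon^2)$, which is optimal among all server-side algorithms (Theorems~\ref{th:avg} and~\ref{th:any}).
(iv) In the L-BFGS guarantee of \cite{KSDY17}, $\epsilon$ can be replaced by a constant times $\epsilon^2$ (Theorem~\ref{th:lbfgs}).

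\paragraph{Related work.}
The strongest earlier guarantees we know in this model are in the journal version \cite[Theorem~2]{KSDY19}. For the last iterate it retains \eqref{eq:old}. For the running mean of the objective values it gives the ratio $\frac{1+3\epsilon}{1-7\epsilon}$, for $\epsilon<1/7$, at rate $O(1/t)$. When the responding set never changes, the method is an instance of sketching \cite{PW15}, and the number $1/(1-\epsilon^2)=(\kappa+1)^2/(4\kappa)$ is the classical Kantorovich constant. The dependence on $Q$ comes entirely from changes in that set.

Gradient coding \cite{TLDK17} and its approximate versions \cite{GW20,MR26} replicate data and combine the responses at the server. Polynomial codes \cite{LKYSA18,YLRKSA19} recover the least-squares gradient exactly at constant redundancy, by interpolation. Our redundancy lower bound concerns the plain sum of the responses and does not apply to these decoders.

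The proof of Theorem~\ref{th:gd} uses the moving reference point of Zamani and Glineur \cite{ZG23}. Attia et al.\ \cite{ASSK25} and Garrigos et al.\ \cite{GCKP25} obtained related last-iterate bounds for smooth stochastic gradient descent, in which a small power of the horizon appears. To reach the exact exponent under adversarial errors, we also use the curvature of $f$ along each move of the reference point. Gaps between last and averaged iterates are known in nonsmooth optimization \cite{HLPR19,ZG23}. Theorem~\ref{th:tight} is similar in spirit to the loss of regularity in parabolic equations with rough time dependence \cite{F17}. The moment argument in Theorem~\ref{th:code} is modeled on noncommutative central limit theorems \cite{S90}.

\section{Encoded Optimization Framework}\label{sec:encoded}
We use the model of \cite{KSDY17}, with normalizing constants absorbed into $S$. Worker $i$ holds $(S_iX,S_iy)$, where $S_1,\dots,S_m$ are the row blocks of $S$. On receiving $w$, it returns the gradient of its local objective $\frac12\|S_i(Xw-y)\|^2$. If $A_t$ is the set of $k$ workers heard at time $t$, the sum of their responses is
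\begin{align*}
\wtild g_t=X^\top G_{A_t}(Xw_t-y),\qquad G_A:=\sum_{i\in A}S_i^\top S_i .
\end{align*}
The sets $A_t$ are arbitrary and may depend on the iterates. We assume that, for some $0<\epsilon<1$,
\begin{align}\label{eq:rip}
(1-\epsilon)I\preceq G_A\preceq(1+\epsilon)I\qquad\text{whenever }|A|=k .
\end{align}

Our upper bounds for gradient descent cover the objective $F=f+h$, where $h:\R^p\to[0,\infty]$ is closed, proper, convex and known to the server. Examples are ridge regression, LASSO and constrained least squares. We write $w^*$ for the minimizer of $F$, $F^*=F(w^*)$ and $\Delta_t=F(w_t)-F^*$, and assume $\Delta_0<\infty$. All lower bounds use $h=0$, have $f^*>0$, and hold for every starting point, with a sequence $\{A_t\}$ fixed in advance.

\section{Algorithms and Convergence Analysis}\label{sec:convergence}

\paragraph{Gradient descent.}
The server iterates
\begin{align}\label{eq:gd}
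w_{t+1}=\prox_{\alpha h}(w_t-\alpha\wtild g_t),
\end{align}
which for $h=0$ is the encoded gradient descent of \cite{KSDY17}. Our main result is the following.

\begin{theorem}\label{th:gd}
Let $S$ satisfy \eqref{eq:rip}, let $\alpha=1/M$, and put $\gamma=\bigl(1+\frac{1-\epsilon^2}{Q}\bigr)^{-1}$. For every sequence $\{A_t\}$ and every $t\ge\lceil Q\rceil$,
\begin{align*}
F(w_t)\le e^{3\epsilon^2}(3Q)^{\chi}\left(\frac{F^*}{1-\epsilon^2}+\gamma^{\,t-\lceil Q\rceil}\Delta_0\right).
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{ap:upper}. The argument for \eqref{eq:old} converts between the original and encoded objectives in every iteration, and loses a factor $\kappa$ each time. We instead contract a potential based on the distance to $w^*$. We pass to function values only over the last $\lceil Q\rceil$ iterations, where the $j$th step from the end costs a factor of about $1+\chi/j$.

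No relation between $\epsilon$ and $Q$ is needed. Since $M$ can be any upper bound on the spectrum, smaller steps are covered by enlarging $M$. This includes the step $1/((1+\epsilon)M)$, which optimizes \eqref{eq:old}. The next theorem shows that the factor $Q^\chi$ is necessary, and that a smaller step does not remove it.

\begin{theorem}\label{th:tight}
Fix $0<\epsilon<1$, $0<\mu<M$, $0<\alpha\le1/M$ and $k\ge1$. The supremum of the approximation ratio of \eqref{eq:gd}, over all $m$, all codes satisfying \eqref{eq:rip}, all data as in \eqref{eq:prob} and all sequences $\{A_t\}$, is at least
\begin{align*}
\frac{e^{-3\chi}}{1+6\chi/(1-\epsilon^2)^2}\;Q^{\chi}.
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{ap:lower}. Thus the worst-case ratio for $\alpha=1/M$ is $\Theta(Q^\chi)$ for each fixed $\epsilon$. As $\epsilon\to0$, it is $(1+O(\epsilon^2))Q^\chi$ uniformly in $Q$. The code used in this proof has large redundancy; Section~\ref{sec:code} treats codes whose redundancy is prescribed.

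\paragraph{Averaged gradient descent.}
The stragglers can produce a bad iterate only occasionally, so the server can remove the factor $Q^\chi$ by keeping one more vector. For $0\le\zeta<1$, define
\begin{align*}
q=1+\frac{\zeta(1-\epsilon^2)}{Q},\qquad W_t=\sum_{s=1}^tq^{s-1},\qquad \bar w_t=\frac1{W_t}\sum_{s=1}^tq^{s-1}w_s .
\end{align*}

\begin{theorem}\label{th:avg}
Let $S$ satisfy \eqref{eq:rip} and let $\alpha=1/M$. For every sequence $\{A_t\}$ and every $t\ge1$,
\begin{align*}
F(\bar w_t)-F^*\le\frac{\epsilon^2F^*+Q\Delta_0/W_t}{(1-\zeta)(1-\epsilon^2)} .
\end{align*}
\end{theorem}

The uniform average, $\zeta=0$, has ratio at most $1/(1-\epsilon^2)$. Any larger ratio is reached linearly by taking $\zeta>0$ small, because $W_t\ge q^{t-1}$. Theorem~\ref{th:any} below shows that no smaller ratio is possible under \eqref{eq:rip}.

\paragraph{Limited-memory-BFGS.}
Let $h=0$. The L-BFGS method of \cite{KSDY17} forms an inverse Hessian estimate $B_t$ and performs a line search with a second set $D_t$ of $k$ workers:
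\begin{align}\label{eq:lbfgs}
d_t=-B_t\wtild g_t,\qquad
w_{t+1}=w_t-\frac1\kappa\,\frac{d_t^\top\wtild g_t}{d_t^\top X^\top G_{D_t}Xd_t}\,d_t ,
\end{align}
with $w_{t+1}=w_t$ if $\wtild g_t=0$. Its analysis starts from bounds $c_1I\preceq B_t\preceq c_2I$ with $c_1>0$. In terms of $\omega:=\frac{4c_1c_2}{Q(c_1+c_2)^2}$, Theorem~2 of \cite{KSDY17} requires $\epsilon<\omega$ and gives a ratio no smaller than $1+2\epsilon/\omega$.

\begin{theorem}\label{th:lbfgs}
Let $S$ satisfy \eqref{eq:rip}, let $c_1I\preceq B_t\preceq c_2I$ for all $t$, and let $\epsilon^2\le\omega/20$. For all sequences $\{A_t\}$ and $\{D_t\}$, the iterates \eqref{eq:lbfgs} satisfy
\begin{align*}
f(w_t)\le\Bigl(1+\frac{20\epsilon^2}{\omega}\Bigr)f^*+\Bigl(1-\frac{\omega}{16}\Bigr)^t\Delta_0 .
\end{align*}
\end{theorem}

We do not claim that this bound is tight. Theorems~\ref{th:avg} and~\ref{th:lbfgs} are proved in Appendix~\ref{ap:upper}.

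\paragraph{Generalizations.}
The upper bounds use only the inequality $\|I-G_A\|\le\epsilon$ for the sets that occur. The number of responses may therefore vary with $t$. The server may also give response $i$ a weight $\pi_i$ that depends on the responding set. With the best weights, $\epsilon$ is replaced by
\begin{align}\label{eq:epsstar}
\epsilon_*(S):=\max_{|A|=k}\ \min_{\pi\in\R^A}\Bigl\|I-\sum_{i\in A}\pi_iS_i^\top S_i\Bigr\|\le\epsilon .
\end{align}

\section{Code Design}\label{sec:code}
We now express the guarantees in terms of the redundancy $\beta$. Every block $S_i$ has $\beta n/m$ rows.

\paragraph{Random matrices.}
Gaussian codes were proposed in \cite{KSDY17}. Their exponent has a simple form.

\begin{proposition}\label{prop:gauss}
Fix $\beta$ and $\eta$ with $\beta\eta>1$, and let $S$ have independent $N\bigl(0,\frac1{(1+\beta\eta)n}\bigr)$ entries. As $n/m\to\infty$, with probability tending to one, \eqref{eq:rip} holds with an $\epsilon$ for which
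\begin{align*}
\chi=\frac1{\beta\eta}+o(1),\qquad \frac1{1-\epsilon^2}=\Bigl(\frac{\beta\eta+1}{\beta\eta-1}\Bigr)^2+o(1).
\end{align*}
\end{proposition}
\begin{proof}
The singular values of a standard Gaussian $\beta\eta n\times n$ matrix lie within $\sqrt n+s$ of $\sqrt{\beta\eta n}$, except with probability $2e^{-s^2/2}$ \cite[Theorem~II.13]{DS01}. Take $s=(mn)^{1/4}$ and a union bound over at most $2^m$ sets. This gives $\epsilon=\frac{2\sqrt{\beta\eta}}{1+\beta\eta}+o(1)$, so $b=\frac{\beta\eta-1}{\beta\eta+1}+o(1)$.
\end{proof}

Theorems~\ref{th:gd} and~\ref{th:avg} thus apply at every redundancy $\beta>1/\eta$. For $\beta<1/\eta$, the matrices $G_A$ are singular.

\paragraph{Redundancy requirements.}
One might hope that a structured code, such as a tight frame, avoids polynomial growth in $Q$. In a large network it does not.

\begin{theorem}\label{th:code}
There is an absolute constant $c>0$ with the following property. Fix $\beta\ge1$, $0<\eta<1$, $\mu$ and $M$ with $Q\ge8$, and $0<\alpha\le1/M$, and put $\delta^2=\frac{1-\eta}{\beta\eta}$. Let $m$ be sufficiently large in terms of these parameters. Then, for every $n$ and every $S\in\R^{\beta n\times n}$ satisfying \eqref{eq:rip} with $\epsilon\le1/2$:
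\begin{enumerate}
\item[(a)] there are data as in \eqref{eq:prob} and a sequence $\{A_t\}$ for which the approximation ratio of \eqref{eq:gd} is at least $Q^{c\delta^2}$;
\item[(b)] there are such data and a constant sequence $\{A_t\}$ for which $w_t$, and hence $\bar w_t$, converges to a point of value at least $(1+c\delta^2)f^*$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{ap:lower}. Fix $\eta\in(0,1)$, a target ratio $1+r$ with $0<r\le1$, and $Q\ge8$, and let $m$ and $n/m$ be large. By Proposition~\ref{prop:gauss} and Theorems~\ref{th:gd}, \ref{th:avg} and~\ref{th:code}, the least redundancy that meets the target, among codes with $\epsilon\le1/2$, is
\begin{align*}
\beta=\Theta\Bigl(\frac{\log Q}{r}\Bigr)\ \text{ for the last iterate},\qquad
\beta=\Theta\Bigl(\frac1r\Bigr)\ \text{ for the average}.
\end{align*}
To certify the same target for a Gaussian code, \eqref{eq:old} needs $\beta=\Omega(Q^2/r^2)$.

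\paragraph{Arbitrary algorithms.}
By a \emph{server-side algorithm} we mean any rule, possibly randomized, whose output depends only on the code, on $\mu$ and $M$, and on the local objectives of the workers that have responded. This includes all methods above, as well as momentum and nonlinear decoding. Let $\widehat S$ be the code with blocks $I_{2n}\otimes S_i$, which applies $S$ separately to $2n$ batches of data. It has the same $\beta$, $\epsilon$ and $\epsilon_*$ as $S$.

\begin{theorem}\label{th:any}
Let $0<\epsilon_*(S)<1$. For the code $\widehat S$, there are a constant sequence $\{A_t\}$ and two data sets with $p=1$ and $\mu=M=1$ such that the output $\hat w$ of any server-side algorithm satisfies $\E f(\hat w)\ge f^*/(1-\epsilon_*(S)^2)$ on one of them.
\end{theorem}

By Theorem~\ref{th:avg}, reweighted and averaged gradient descent attains this ratio, so it is optimal for each such code. If every $S_i$ equals $k^{-1/2}\operatorname{diag}(\sqrt{1+\epsilon},\sqrt{1-\epsilon})$, then $\epsilon_*=\epsilon$. Hence $1/(1-\epsilon^2)$ is the minimax ratio under \eqref{eq:rip}.

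\section{Numerical Results}\label{sec:numerical}
We report no experiments. The table evaluates the guaranteed ratios at $Q=10^6$, rounded up. A dash means that the hypothesis of the bound fails.
\begin{center}
\begin{tabular}{c|cc|cc}
 &\multicolumn{2}{c|}{last iterate}&\multicolumn{2}{c}{uniform average}\\
$\epsilon$ & \cite{KSDY17,KSDY19} & Theorem~\ref{th:gd} & \cite{KSDY19} & Theorem~\ref{th:avg}\\ \hline
$0.10$ & -- & $1.09$ & $4.34$ & $1.02$\\
$0.28$ & -- & $1.87$ & -- & $1.09$\\
$0.60$ & -- & $24.2$ & -- & $1.57$
\end{tabular}
\end{center}

\begin{thebibliography}{99}\small
\bibitem{KSDY17} C.~Karakus, Y.~Sun, S.~Diggavi, and W.~Yin. Straggler mitigation in distributed optimization through data encoding. In \emph{NIPS}, 2017. arXiv:1711.04969.
\bibitem{KSDY19} C.~Karakus, Y.~Sun, S.~Diggavi, and W.~Yin. Redundancy techniques for straggler mitigation in distributed optimization and learning. \emph{J. Mach. Learn. Res.}, 20, 2019. arXiv:1803.05397.
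\bibitem{PW15} M.~Pilanci and M.~J. Wainwright. Randomized sketches of convex programs with sharp guarantees. \emph{IEEE Trans. Inf. Theory}, 61(9), 2015.
\bibitem{TLDK17} R.~Tandon, Q.~Lei, A.~G. Dimakis, and N.~Karampatziakis. Gradient coding. arXiv:1612.03301.
\bibitem{GW20} M.~Glasgow and M.~Wootters. Approximate gradient coding with optimal decoding. arXiv:2006.09638.
\bibitem{MR26} S.~Munim and A.~Ramamoorthy. Communication-efficient approximate gradient coding. arXiv:2603.22514.
\bibitem{LKYSA18} S.~Li, S.~M.~M. Kalan, Q.~Yu, M.~Soltanolkotabi, and A.~S. Avestimehr. Polynomially coded regression: Optimal straggler mitigation via data encoding. Preprint, 2018.
\bibitem{YLRKSA19} Q.~Yu, S.~Li, N.~Raviv, S.~M.~M. Kalan, M.~Soltanolkotabi, and A.~S. Avestimehr. Lagrange coded computing: Optimal design for resiliency, security, and privacy. In \emph{AISTATS}, 2019.
\bibitem{ZG23} M.~Zamani and F.~Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134.
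\bibitem{ASSK25} A.~Attia, M.~Schliserman, U.~Sherman, and T.~Koren. Fast last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2507.11274.
\bibitem{GCKP25} G.~Garrigos, D.~Cortild, L.~Ketels, and J.~Peypouquet. Last-iterate complexity of SGD for convex and smooth stochastic problems. arXiv:2507.14122.
\bibitem{HLPR19} N.~J.~A. Harvey, C.~Liaw, Y.~Plan, and S.~Randhawa. Tight analyses for non-smooth stochastic gradient descent. In \emph{COLT}, 2019.
\bibitem{F17} S.~Fackler. J.-L. Lions' problem concerning maximal regularity of equations governed by non-autonomous forms. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 34(3):699--709, 2017.
\bibitem{S90} R.~Speicher. A new example of `independence' and `white noise'. \emph{Probab. Theory Related Fields}, 84, 1990.
\bibitem{DS01} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume~1, 2001.
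\end{thebibliography}

\appendix

\section{Lemmas}\label{ap:lemmas}
In this section $w_t$ follows \eqref{eq:gd} with $\alpha=1/M$. Define
\begin{align*}
V(e)=\tfrac12\bigl(M\|e\|^2-\|Xe\|^2\bigr)\ge0,\qquad \Phi_t=\epsilon^2\Delta_t+V(w_t-w^*).
\end{align*}

\begin{lemma}\label{lem:step}
For every $x$ with $F(x)<\infty$ and every $s\ge0$,
\begin{align*}
F(w_{t+1})+V(w_{t+1}-x)\le F(x)+V(w_t-x)+\frac{\epsilon^2}{1+s}F(w_t)+\frac s2\|X(w_{t+1}-x)\|^2 .
\end{align*}
\end{lemma}
\begin{proof}
Write $w=w_t$ and $w^+=w_{t+1}$. Since $M(w-w^+)-\wtild g_t\in\partial h(w^+)$,
\begin{align*}
h(w^+)-h(x)\le\tfrac M2\bigl(\|w-x\|^2-\|w^+-x\|^2-\|w^+-w\|^2\bigr)-\langle\wtild g_t,w^+-x\rangle .
\end{align*}
Expanding the quadratic $f$ around $w$ gives
\begin{align*}
f(w^+)-f(x)=\langle\nabla f(w),w^+-x\rangle+\tfrac12\|X(w^+-w)\|^2-\tfrac12\|X(w-x)\|^2 .
\end{align*}
Add these and discard $-V(w^+-w)\le0$:
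\begin{align*}
F(w^+)-F(x)\le V(w-x)-\tfrac M2\|w^+-x\|^2+\bigl\langle(I-G_{A_t})(Xw-y),X(w^+-x)\bigr\rangle .
\end{align*}
By \eqref{eq:rip} and Young's inequality, the inner product is at most $\frac{\epsilon^2}{1+s}f(w)+\frac{1+s}2\|X(w^+-x)\|^2$. Finally, $f\le F$.
\end{proof}

\begin{lemma}\label{lem:contract}
For all $t$, we have $0\le\Phi_t\le Q\Delta_t$ and $b^2\Delta_{t+1}+\Phi_{t+1}\le\Phi_t+\epsilon^2F^*$.
\end{lemma}
\begin{proof}
Optimality of $w^*$ gives $\Delta_t\ge\frac12\|X(w_t-w^*)\|^2$, so $V(w_t-w^*)\le(Q-1)\Delta_t$. This proves the first claim. The second is Lemma~\ref{lem:step} with $x=w^*$ and $s=0$.
\end{proof}

The next lemma supplies the parameters for the moving reference point.

\begin{lemma}\label{lem:seq}
There are numbers $b_0=0$ and $b_1,b_2,\ldots\in(0,b]$ such that, with
\begin{align*}
R_j=\sum_{i=0}^j(1+b_i),\qquad \sigma_j=\frac{\epsilon^2}{1+b_j},\qquad \theta_j=\frac{b_j}{R_{j-1}+b_j}\quad(j\ge1),
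\end{align*}
we have, for all $j\ge1$ and $L\ge1$,
\begin{align}
(1-\theta_j)(1-\theta_j-b_j)&=\sigma_{j-1},\label{eq:seq}\\
\prod_{j=0}^{L-1}\Bigl(1+\frac{\sigma_j}{R_j}\Bigr)&\le e^{3\epsilon^2}(2L-1)^\chi .\label{eq:prod}
\end{align}
\end{lemma}
\begin{proof}
We construct $b_j$ by induction so that $e_j:=b-b_j$ lies in $[0,\frac2{j+2}]$. This holds for $j=0$. Let $j\ge1$. As a function of $b_j$, the left side of \eqref{eq:seq} is continuous, equals $1$ at $0$, and is negative at $1$. Since $0<\sigma_{j-1}<1$, there is a solution $b_j\in(0,1)$. From $\sigma_{j-1}=(1-b)\bigl(1+\frac{e_{j-1}}{1+b_{j-1}}\bigr)$ we get
\begin{align*}
1-b\le\sigma_{j-1}\le(1-b)(1+e_{j-1}).
\end{align*}
Since $R_{j-1}\ge j$, we have $\theta_j\le b_j/j$, and \eqref{eq:seq} gives
\begin{align*}
1-b_j(1+2/j)\le1-b_j-2\theta_j\le\sigma_{j-1}\le1-b_j .
\end{align*}
The two displays yield $b_j\le b$ and $(1+2/j)e_j\le2b/j+(1-b)e_{j-1}\le2/j$. This completes the induction.

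By \eqref{eq:chi},
\begin{align*}
\sigma_j-\chi(1+b_j)=\epsilon^2\,\frac{(1+b)^2-(1+b_j)^2}{(1+b_j)(1+b)^2}\le2\epsilon^2e_j .
\end{align*}
For $j\ge1$ we also have $(1+b_j)/R_j=1-R_{j-1}/R_j\le\log(R_j/R_{j-1})$. Therefore
\begin{align*}
\sum_{j=0}^{L-1}\frac{\sigma_j}{R_j}\le\epsilon^2+\chi\log R_{L-1}+\sum_{j\ge1}\frac{4\epsilon^2}{(j+1)(j+2)}=3\epsilon^2+\chi\log R_{L-1}.
\end{align*}
Since $R_{L-1}\le2L-1$, this proves \eqref{eq:prod}.
\end{proof}

\begin{lemma}\label{lem:window}
For $t\ge L\ge1$, we have $F(w_t)\le e^{3\epsilon^2}(2L-1)^\chi\bigl(F^*+\Phi_{t-L}/L\bigr)$.
\end{lemma}
\begin{proof}
Index the iterates backwards, as $u_j=w_{t-1-j}$ for $0\le j\le L-1$. Define reference points by $x_{L-1}=w^*$ and $x_{j-1}=(1-\theta_j)x_j+\theta_ju_{j-1}$, and let
\begin{align*}
\Psi_j=\sigma_jF(u_j)+R_jF(x_j)+V(u_j-x_j).
\end{align*}
Lemma~\ref{lem:step} with $x=x_0$ and $s=0$ gives $F(w_t)\le\Psi_0$.

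Fix $1\le j\le L-1$ and write $\theta=\theta_j$. Since $f$ is quadratic and $h$ is convex,
\begin{align*}
\tfrac12\|X(u_{j-1}-x_j)\|^2\le\frac{(1-\theta)F(x_j)+\theta F(u_{j-1})-F(x_{j-1})}{\theta(1-\theta)} .
\end{align*}
Apply Lemma~\ref{lem:step} to the step from $u_j$ to $u_{j-1}$, with $x=x_j$ and $s=b_j$, and insert this bound. Because $1+b_j/\theta=R_j$, the result is
\begin{align}\label{eq:move}
\Bigl(1-\frac{b_j}{1-\theta}\Bigr)F(u_{j-1})+\frac{b_j}{\theta(1-\theta)}F(x_{j-1})+V(u_{j-1}-x_j)\le\Psi_j .
\end{align}
The left side equals $\Psi_{j-1}/(1-\theta)^2$, term by term. This follows from \eqref{eq:seq}, from $b_j(1-\theta)/\theta=R_{j-1}$, and from $u_{j-1}-x_{j-1}=(1-\theta)(u_{j-1}-x_j)$. The two coefficients of $F$ on the left of \eqref{eq:move} sum to $R_j$, so $(1-\theta)^2R_j=\sigma_{j-1}+R_{j-1}$. Hence
\begin{align*}
\frac{\Psi_{j-1}}{R_{j-1}}\le\Bigl(1+\frac{\sigma_{j-1}}{R_{j-1}}\Bigr)\frac{\Psi_j}{R_j}.
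\end{align*}
At the start of the window, $\sigma_{L-1}\le\epsilon^2$ and $R_{L-1}\ge L$ give
\begin{align*}
\frac{\Psi_{L-1}}{R_{L-1}}\le\frac{(\sigma_{L-1}+R_{L-1})F^*+\Phi_{t-L}}{R_{L-1}}\le\Bigl(1+\frac{\sigma_{L-1}}{R_{L-1}}\Bigr)\Bigl(F^*+\frac{\Phi_{t-L}}L\Bigr).
\end{align*}
Chain these inequalities, and use $R_0=1$ and \eqref{eq:prod}.
\end{proof}

\section{Proofs of Theorems~\ref{th:gd}, \ref{th:avg} and~\ref{th:lbfgs}}\label{ap:upper}

\subsection{Proof of Theorem~\ref{th:gd}}
Lemma~\ref{lem:contract} gives $\Phi_{t+1}\le\gamma(\Phi_t+\epsilon^2F^*)$. Since $\gamma/(1-\gamma)=Q/b^2$ and $\Phi_0\le Q\Delta_0$,
\begin{align*}
\Phi_t\le Q\bigl(\gamma^t\Delta_0+\epsilon^2F^*/b^2\bigr).
\end{align*}
Apply Lemma~\ref{lem:window} with $L=\lceil Q\rceil$, and note that $2L-1\le3Q$ and $1+\epsilon^2/b^2=1/(1-\epsilon^2)$.\qed

\subsection{Proof of Theorem~\ref{th:avg}}
Lemma~\ref{lem:contract} gives $(1-\zeta)b^2\Delta_s+q\Phi_s\le\Phi_{s-1}+\epsilon^2F^*$. Multiply by $q^{s-1}$ and sum over $1\le s\le t$:
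\begin{align*}
(1-\zeta)b^2\sum_{s=1}^tq^{s-1}\Delta_s\le\Phi_0+W_t\epsilon^2F^* .
\end{align*}
The claim follows from convexity of $F$ and $\Phi_0\le Q\Delta_0$.\qed

\subsection{Proof of Theorem~\ref{th:lbfgs}}
Suppose first that $\wtild g_t\ne0$. Let $a=Xw_t-y$, $v=Xd_t/\|Xd_t\|$ and $s=\langle v,G_{A_t}a\rangle$. The next residual is $a-\theta sv$, where
\begin{align*}
\theta=\frac1{\kappa\,v^\top G_{D_t}v}\in\Bigl[\frac{1-\epsilon}{(1+\epsilon)^2},\frac1{1+\epsilon}\Bigr]\subset[\tfrac12,1],
\end{align*}
because $\epsilon^2\le1/20$. Since $|s-\langle v,a\rangle|\le\epsilon\|a\|$,
\begin{align}\label{eq:ls}
\Delta_{t+1}\le\Delta_t-\tfrac\theta2s^2+\theta\epsilon|s|\|a\|\le\Delta_t-\tfrac\theta4s^2+2\theta\epsilon^2f(w_t).
\end{align}
The relation $B_t^2+c_1c_2I\preceq(c_1+c_2)B_t$ gives Kantorovich's inequality $g^\top B_tg\ge\frac{2\sqrt{c_1c_2}}{c_1+c_2}\|g\|\|B_tg\|$. Let $\Pi$ be the orthogonal projection onto the range of $X$. Then $\|\wtild g_t\|^2\ge\mu\|\Pi G_{A_t}a\|^2$ and $\|\Pi a\|^2=2\Delta_t$, so
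\begin{align}\label{eq:angle}
s^2=\frac{(\wtild g_t^\top B_t\wtild g_t)^2}{\|XB_t\wtild g_t\|^2}\ge\omega\|\Pi G_{A_t}a\|^2\ge\omega\bigl(\Delta_t-2\epsilon^2f(w_t)\bigr).
\end{align}
If $\wtild g_t=0$, then $\Pi G_{A_t}a=0$, and the bounds \eqref{eq:ls} and \eqref{eq:angle} hold with $s=0$ and $\theta=1$. In both cases, $\omega\le1$ and $\frac52\epsilon^2\le\omega/8$ give
\begin{align*}
\Delta_{t+1}\le\bigl(1-\tfrac{\theta\omega}4\bigr)\Delta_t+\tfrac52\theta\epsilon^2(\Delta_t+f^*)\le\bigl(1-\tfrac{\theta\omega}8\bigr)\Delta_t+\tfrac52\theta\epsilon^2f^* .
\end{align*}
Thus the positive part of $\Delta_t-20\epsilon^2f^*/\omega$ is multiplied by at most $1-\omega/16$ in each step.\qed

\section{Proofs of Theorems~\ref{th:tight}, \ref{th:code} and~\ref{th:any}}\label{ap:lower}
The first two proofs use the same kind of straggler sequence. It alternates between longer and longer stretches of one set $A^0$ and a fixed finite list of sets, which we call the \emph{sweep}. For $\alpha\le1/M$, the spectrum of $\alpha X^\top G_AX$ lies in $[\alpha\mu(1-\epsilon),1+\epsilon]\subset(0,2)$. Every gradient step is therefore a strict contraction in $w$, and the iterates are bounded. It follows that, for any $w_0$, both the fixed point $w'$ of the step with set $A^0$ and its image $w''$ under the sweep are limit points of $\{w_t\}$.

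\subsection{Proof of Theorem~\ref{th:tight}}
We first construct a trajectory with a continuum of eigenvalues, and then realize it in finite dimension.

\paragraph{An explicit trajectory.}
Let $\rho=1+b$, so that $\rho\chi=1-b$ and $\rho(1+\chi)=2$. For $\lambda>0$, define
\begin{align*}
z_j(\lambda)=\frac{1+\rho j\lambda}{(1+b\lambda)^j},\qquad
u_j(\lambda)=\frac{\rho(\rho j-b)\lambda}{(1+b\lambda)^j},\qquad
d\nu=\frac{\chi\lambda^{\chi-1}}{(1+b\lambda)^{\chi+2}}\,d\lambda .
\end{align*}
For $j\ge1$,
\begin{align}\label{eq:traj}
z_{j-1}=(1-\lambda)z_j+\lambda u_j ,
\end{align}
since both sides, multiplied by $(1+b\lambda)^j$, equal $1+(\rho j-1)\lambda+b\rho(j-1)\lambda^2$.

Fix $j\ge1$, and let $\E$ refer to the probability measure proportional to $(1+b\lambda)^{-2j}d\nu$. The beta integral gives $\E[b\lambda]=\frac{\chi}{2j+1}$ and $\E[(b\lambda)^2]=\frac{\chi(\chi+1)}{2j(2j+1)}$. With $Y=\rho j\lambda$ and $s=\frac{2j}{2j+1}<1$, we obtain
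\begin{align*}
\E Y=s\,\frac{1-b}{2b},\qquad \E Y^2=s\,\frac{1-b}{2b^2},\qquad \E(1+Y)^2\ge s+2\E Y+\E Y^2=s\,\frac{1+b}{2b^2}.
\end{align*}
Hence $\rho^2\E Y^2\le\epsilon^2\E(1+Y)^2$. Since $0\le(1+b\lambda)^ju_j\le\rho Y$, this implies $\int_0^\infty(\epsilon^2z_j^2-u_j^2)\,d\nu\ge0$. The ratio $u_j/z_j$ increases with $\lambda$, so the integrand changes sign at most once, from positive to negative. Consequently
\begin{align}\label{eq:feasible}
\int_0^{\Lambda}u_j^2\,d\nu\le\epsilon^2\int_0^{\Lambda}z_j^2\,d\nu\qquad\text{for every }\Lambda>0 .
\end{align}

\paragraph{Truncating the spectrum.}
Let $\lambda_-=\alpha\mu$, $\lambda_+=\alpha M\le1$, and $r^2=\lambda_-^\chi(1+6\chi/b^4)$. We claim that
\begin{align}\label{eq:low}
\int_0^{\lambda_-}z_j^2\,d\nu\le r^2\qquad(j\ge0).
\end{align}
This is clear for $j=0$. For $j\ge1$ and $x=j\lambda$, the binomial theorem gives
\begin{align*}
\frac{z_j(\lambda)}{1+b\lambda}\le\frac{1+\rho x}{1+bx+b^2x^2/2}.
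\end{align*}
The right side is at most $1+x$, and is at most $1$ when $x\ge2/b^2$. The integral in \eqref{eq:low} is therefore at most $\lambda_-^\chi+\chi\lambda_-^\chi\int_0^{2/b^2}(2+x)\,dx\le r^2$.

Let $\|\cdot\|$ denote the norm of $L^2([\lambda_-,\lambda_+],\nu)$. By \eqref{eq:feasible} and \eqref{eq:low},
\begin{align}\label{eq:budget}
\|u_j\|^2\le\epsilon^2\bigl(r^2+\|z_j\|^2\bigr)\qquad(j\ge1).
\end{align}
Since $z_0=1$, \eqref{eq:low} and Jensen's inequality also give
\begin{align}\label{eq:end}
r^2+\|z_0\|^2\ge\nu\bigl((0,\lambda_+]\bigr)\ge\int_0^{\lambda_+}\chi\lambda^{\chi-1}e^{-3\lambda}\,d\lambda\ge\lambda_+^\chi e^{-3\chi}.
\end{align}
Moreover $\|z_J\|\to0$ as $J\to\infty$, because $z_J\to0$ uniformly on $[\lambda_-,\lambda_+]$.

\paragraph{The data and the code.}
Fix $J$. By Carath\'eodory's theorem, we can replace $\nu$ on $[\lambda_-,\lambda_+]$ by finitely many atoms $\lambda_1,\dots,\lambda_p$ with masses $\nu_l>0$, without changing $\|z_j\|$ or $\|u_j\|$ for $j\le J$. Identify a function $z$ with the vector $(\sqrt{\nu_l}\,z(\lambda_l))_{l\le p}$. Define $X$ and $y$, with $n=p+1$, by
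\begin{align*}
Xw-y=\bigl(r,\ \sqrt{\lambda_1/\alpha}\,w^{(1)},\dots,\sqrt{\lambda_p/\alpha}\,w^{(p)}\bigr),
\end{align*}
where $w^{(l)}$ is the $l$th coordinate of $w$. These data satisfy \eqref{eq:prob}, with $w^*=0$ and $f^*=r^2/2$.

By \eqref{eq:budget}, for $1\le j\le J$ there is a symmetric matrix $E_j$ with $\|E_j\|\le\epsilon$ that maps $(r,z_j)$ to $(0,u_j)$: take a multiple of a Householder reflection. Put $E_0=0$. Form groups $0,\dots,J$ of $k$ workers each, and give every worker of group $j$ the block $((I-E_j)/k)^{1/2}$. Each $G_A$ is an average of matrices $I-E_j$, so \eqref{eq:rip} holds.

Let $A^0$ be group $0$, so that $w'=0$, and let the sweep consist of groups $J,J-1,\dots,1$. We have $\alpha XX^\top=\operatorname{diag}(0,\lambda_1,\dots,\lambda_p)$. By \eqref{eq:traj}, a step with group $j$ therefore moves the residual $(r,z_j)$ to $(r,z_{j-1})$. The point with residual $(r,z_J)$ lies within $\|z_J\|/\sqrt\mu$ of $w'$, and the sweep is a contraction in $w$. So the residual of $w''$ lies within $\sqrt Q\|z_J\|$ of $(r,z_0)$. Letting $J\to\infty$ and using \eqref{eq:end}, the supremum of the ratio is at least $\lambda_+^\chi e^{-3\chi}/r^2$. This is the stated bound.\qed

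\subsection{Proof of Theorem~\ref{th:code}}
We find, inside an arbitrary code, a subspace on which suitable sets $A^1,\dots,A^N$ push the residual into successively faster coordinates. Let $N=\lfloor\log_2Q\rfloor-2$, so that $N\ge1$, $2^{N+2}\le Q$ and $N\ge\frac14\log_2Q$. Below, $o(1)$ refers to $m\to\infty$ and is uniform in $n$ and $S$. Every block has at least one row, so $n\ge m/\beta\to\infty$. Since $G_A$ is nonsingular, $\beta\eta\ge1$ and $\delta\le1$.

\paragraph{Choosing the sets.}
Let $A$ be a uniformly random $k$-subset. The matrix $\bar G=\E G_A=\eta S^\top S$ has spectrum in $[\frac12,\frac32]$. Put
\begin{align*}
P_i=\bar G^{-1/2}S_i^\top S_i\bar G^{-1/2},\qquad E_A=\sum_{i\in A}P_i-I,\qquad \tau=\tfrac1n\tr .
\end{align*}
Then $\sum_iP_i=I/\eta$ and $-\frac23I\preceq E_A\preceq2I$. Each $P_i$ satisfies $0\preceq P_i\preceq3I$ and has rank at most $\beta n/m$. For vectors $x_i$ in a Euclidean space, the variance formula for sampling without replacement is
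\begin{align}\label{eq:var}
\E\Bigl\|\sum_{i\in A}x_i-\eta\sum_{i=1}^m x_i\Bigr\|^2=\frac{\eta(1-\eta)m}{m-1}\Bigl(\sum_{i=1}^m\|x_i\|^2-\frac1m\Bigl\|\sum_{i=1}^mx_i\Bigr\|^2\Bigr).
\end{align}
We use it twice. First, the rank bound and Cauchy--Schwarz give $\sum_i\tau(P_i^2)\ge\frac m\beta\sum_i\tau(P_i)^2\ge\frac1{\beta\eta^2}$. With $x_i=P_i$ and $m\ge2\beta$, \eqref{eq:var} yields $\E\tau(E_A^2)\ge\delta^2(1-\beta/m)\ge\delta^2/2$. As $\tau(E_A^2)\le4$, the event $\tau(E_A^2)\ge\delta^2/4$ has probability at least $\delta^2/16$. Second, any fixed matrix $W$ satisfies $|\tau(P_iW)|\le3\beta\|W\|/m$, so \eqref{eq:var} yields $\E\,\tau(E_AW)^2\le9\beta^2\|W\|^2/m$.

Draw $A^0,\dots,A^N$ independently, and write $E_j=E_{A^j}$. A \emph{word} is a product of at most three of the $E_j$, possibly empty. If some index $j$ occurs exactly once in a word, its normalized trace is $\tau(E_jW)$, with $W$ independent of $A^j$ and $\|W\|\le4$. By Chebyshev's inequality, all such traces are at most $m^{-1/4}$ in absolute value with probability $1-o(1)$. Since $(\delta^2/16)^{N+1}$ does not depend on $m$, for large $m$ we can fix the sets so that
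\begin{align}\label{eq:words}
\delta_j:=\tau(E_j^2)^{1/2}\ge\delta/2\ \text{ for all }j,\qquad
\tau(W)=o(1)\ \text{ if some index occurs once in }W .
\end{align}
We can then fix vectors $\phi_0,\dots,\phi_{N+1}\in\R^n$ such that, for every word $W$ and all $l,l'$,
\begin{align}\label{eq:vectors}
\phi_l^\top W\phi_{l'}=\mathbf 1_{\{l=l'\}}\tau(W)+o(1).
\end{align}
Indeed, for independent $N(0,I/n)$ vectors, the left side has mean $\mathbf 1_{\{l=l'\}}\tau(W)$ and variance $O(1/n)$.

\paragraph{Choosing the data.}
Let $e_0,\dots,e_N$ be the standard basis of $\R^{N+1}$. Define $v\in\R^{N+1}$ by $v_0=1$ and $v_j=\frac\delta{50}\|v_{<j}\|$, where $v_{<j}=\sum_{l<j}v_le_l$. Then $\|v\|^2=(1+\delta^2/2500)^N$. Let $\theta_j=v_{<j}/\|v_{<j}\|$ and $\Gamma=[\phi_0\ \cdots\ \phi_N]$, and let $\Xi$ be the matrix with columns
\begin{align*}
\xi_0=\frac{\phi_0+\phi_{N+1}}{\sqrt2},\qquad \xi_j=\frac{\phi_j-\delta_j^{-1}E_j\Gamma\theta_j}{\sqrt2}\quad(1\le j\le N).
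\end{align*}
The only nonempty words in which no index occurs exactly once are the $E_j^2$ and $E_j^3$. Expanding with \eqref{eq:words} and \eqref{eq:vectors} therefore gives $\Xi^\top\Xi=I+o(1)$, $\Xi^\top E_0\Xi=o(1)$, and
\begin{align}\label{eq:compress}
\Xi^\top E_j\Xi=-\frac{\delta_j}2\bigl(e_j\theta_j^\top+\theta_je_j^\top\bigr)+s_je_je_j^\top+o(1)\qquad(1\le j\le N),
\end{align}
where $s_j=\tau(E_j^3)/(2\delta_j^2)\in[-\frac13,1]$.

For $1\le j\le N$ let $\lambda_j=\alpha M2^{j-N-2}\le\frac14$. Define $X$ and $y$, with $p=N$, by
\begin{align*}
Xw-y=\bar G^{-1/2}\Xi a,\qquad a_0=1,\quad a_j=\sqrt{\lambda_j/\alpha}\,w^{(j)} .
\end{align*}
The spectrum of $X^\top X$ lies between $(\frac23-o(1))M2^{-N-1}$ and $(2+o(1))M/4$, so \eqref{eq:prob} holds for large $m$. Since $\Xi$ has full column rank, $0<2f^*\le\|y\|^2\le2+o(1)$. A gradient step with set $A^j$ reads
\begin{align*}
a_l\leftarrow a_l-\lambda_l\bigl(\Xi^\top(I+E_j)\Xi a\bigr)_l\qquad(1\le l\le N).
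\end{align*}
In particular, the fixed point $w'$ for $A^0$ has coordinates $a'=e_0+o(1)$.

\paragraph{The sweep.}
The sweep has phases $j=1,\dots,N$, and phase $j$ uses $A^j$ for $\lceil1/\lambda_j\rceil\le\frac5{4\lambda_j}$ steps. Its length does not depend on $m$. Dropping all $o(1)$ terms and starting at $e_0$ thus changes its outcome by $o(1)$. By \eqref{eq:compress}, a step of phase $j$ then becomes
\begin{align*}
a_j&\leftarrow\bigl(1-\lambda_j(1+s_j)\bigr)a_j+\tfrac12\lambda_j\delta_j\,\theta_j^\top a,\\
a_l&\leftarrow(1-\lambda_l)a_l+\tfrac12\lambda_l\delta_j\,(\theta_j)_l\,a_j\qquad(l\ne0,j).
\end{align*}
All coefficients are nonnegative, so $a$ stays nonnegative.

We show by induction on $j$ that $a_j\ge v_j$ from the end of phase $j$ to the end of the sweep. During phase $j$, the induction hypothesis and $a_0=v_0$ give $\theta_j^\top a\ge\|v_{<j}\|$. Each step then replaces $a_j$ by at least $(1-2\lambda_j)a_j+\frac14\lambda_j\delta\|v_{<j}\|$. At the end of the phase,
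\begin{align*}
a_j\ge\tfrac\delta8(1-e^{-2})\|v_{<j}\|\ge\tfrac\delta{10}\|v_{<j}\|=5v_j .
\end{align*}
The later phases take at most $\sum_{l>j}\frac5{4\lambda_l}\le\frac5{4\lambda_j}$ steps in total. During them, $a_j$ keeps at least the fraction $(1-\lambda_j)^{5/(4\lambda_j)}\ge(3/4)^5>1/5$ of its value. This completes the induction.

The coordinates of $w''$ therefore satisfy $a''_j\ge v_j-o(1)$, and
\begin{align*}
\|X(w''-w')\|^2\ge\tfrac23\bigl(\|v\|^2-1\bigr)-o(1).
\end{align*}
For one of the two limit points $w\in\{w',w''\}$, the quantity $\|X(w-w^*)\|^2$ is at least a quarter of this. For large $m$, that point satisfies
\begin{align}\label{eq:final}
\frac{f(w)}{f^*}=1+\frac{\|X(w-w^*)\|^2}{2f^*}\ge1+\frac{\|v\|^2-1}{13}.
\end{align}
By concavity, the right side is at least $\|v\|^{2/13}\ge2^{N\delta^2/32500}\ge Q^{\delta^2/130000}$. This proves (a) with $c=1/130000$.

For (b), use the same construction with $N=1$, and let $w''$ be the fixed point for $A^1$. Its coordinate is $a_1''=\frac{\delta_1}{2(1+s_1)}+o(1)\ge\frac\delta8-o(1)$, which exceeds $v_1$ for large $m$. So \eqref{eq:final} holds at the fixed point for $A^0$ or at the one for $A^1$, with right side $1+\delta^2/32500$.\qed

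\subsection{Proof of Theorem~\ref{th:any}}
Write $\epsilon_*=\epsilon_*(S)$. Let $A$ attain the maximum in \eqref{eq:epsstar}, and take $A_t=A$ for all $t$. By duality between the spectral and nuclear norms, there is a symmetric matrix $Z$ of nuclear norm $1$ with $\tr Z=\epsilon_*$ and $\tr(S_i^\top S_iZ)=0$ for all $i\in A$. Let $Z_+$ and $Z_-$ be its positive and negative parts, and let $v_\pm\in\R^{n^2}$ stack the columns of $Z_\pm^{1/2}$. Then $\|v_\pm\|^2=(1\pm\epsilon_*)/2$. For $i\in A$, the number
\begin{align*}
\ell_i:=\|(I_n\otimes S_i)v_\pm\|^2=\tr(S_i^\top S_iZ_\pm)
\end{align*}
is the same for both signs.

Take $X=(v_+,v_-)\in\R^{2n^2}$ and $y=\pm(v_+,-v_-)$. For either sign of $y$, worker $i\in A$ has the local objective $\frac{\ell_i}2\bigl((w-1)^2+(w+1)^2\bigr)$. The output $\hat w$ therefore has the same law on both data sets. The true objectives are $f_\pm(w)=\frac12(w^2\mp2\epsilon_*w+1)$, and each has minimum $\frac12(1-\epsilon_*^2)$. Since $f_+(w)+f_-(w)\ge1$ for all $w$, one of them has $\E f_\pm(\hat w)\ge\frac12$.\qed

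\end{document}
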